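# Unbounded minimizers and the range of quadratic error bounds for $H^1$ wavelet interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which $p\ge2$ the $H^1$ interpolation of lost detail coefficients, in a tensor product orthonormal wavelet basis on $\mathbb R^d$, recovers a smooth function with an $L^p$ error of second order in the local size of the losses. For every compactly supported $C^2$ wavelet, the threshold is $p=2+\Theta(\log d/d)$ as $d\to\infty$. The counterexample is a checkerboard of losses for which the minimizer is not in $L^p$. The range valid for all rapidly decreasing $C^2$ wavelets is exactly $d(1-2/p)\le2$. In particular, the maximum error is quadratic for $d\le2$, while for $d=3$ there is a Schwartz wavelet for which losing at most one coefficient per scale makes the minimizer unbounded.

## 1 Introduction

This paper studies how far the quadratic error bound for $H^1$ wavelet interpolation can be carried from the wavelet domain to physical space.

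In variational wavelet interpolation, lost coefficients are filled in by minimizing an energy of the reconstructed function, such as the total variation [3] or the Dirichlet integral. For the Dirichlet integral, Chan, Zhou and Zhou [4] bounded the error in each coefficient at scale $a$ by $2a^{-1}\epsilon^2\|z\|_{H^1}\|\psi\|_{H^1}$. Here $z$ is the signal and $\epsilon$ is the largest width of a gap. They noted that the bound extends to several dimensions, and suggested that it might improve when no low frequency coefficient is lost.

Their result parallels that of Chan and Kang [2] for harmonic inpainting, where the error in the *function* is $O(\epsilon^2)$ at every point. It is natural to ask whether wavelet interpolation has this stronger property. Analyses of frame based recovery and $\ell^1$ inpainting [1, 8] concern other models, and Galerkin theory on arbitrary sets of wavelets [5] controls the energy norm. We know of no earlier answer to the question.

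We answer it in $L^p$, $p\ge2$, for smooth compactly supported signals when only detail coefficients are lost. Put $s=1-2/p$.

* For **every** compactly supported orthonormal $C^2$ wavelet and $d\ge2$, the $L^p$ error is $O(\epsilon^2)$ if $ds\le c_0\log d$. If $ds\ge C_0\log d$, isolated losses can make it infinite. The positive constants $c_0,C_0$ depend only on the wavelet (Theorems 3.4 and 4.2). Thus every such wavelet produces unbounded minimizers in all sufficiently high dimensions.
* The quadratic bound holds for all rapidly decreasing $C^2$ multiresolution wavelets if and only if $ds\le2$ (Theorems 3.1 and 4.3). Thus three is the first dimension with unbounded minimizers.
* For a gap of minimal width $2a$, the argument of [4] gives a coefficient error $O(a)$. No larger power of $a$ is valid for all wavelets, even in one dimension and with all low frequencies known (Theorem 4.3).

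The phenomenon resembles Meyers' limited gain of integrability [11] and De Giorgi's unbounded minimizers for elliptic systems [7]. It also resembles the Calderón–Zygmund operators of Tchamitchian and Lemarié that are invertible on $L^2$ but not on $L^p$; see [10]. Those examples rely on a specially chosen operator. Here the operator is the Laplacian, and in Theorem 4.2 the basis is prescribed as well.

We borrow three ideas. Irregularity is detected by a pathological solution of the homogeneous equation, as in Serrin [13]. Theorem 3.1 is a perturbation argument of Meyers' type. Theorem 3.4 uses commutators with the map $f\mapsto f|f|^{it}$, in the spirit of Rochberg and Weiss [12].

Section 2 describes the model. The upper bounds are in Section 3 and the examples in Section 4.

## 2 The $H^1$ wavelet interpolation model

A *regular pair* consists of the real scaling function $\phi$, with $\int\phi=1$, and the real wavelet $\psi$ of an orthonormal multiresolution analysis of $L^2(\mathbb R)$. Both must be $C^2$ and rapidly decreasing together with their first two derivatives. We write $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and likewise $\psi_{j,k}$, so that level $j$ has scale $a_j=2^{-j}$. A *compactly supported pair* is a regular pair with compact supports. It is normalized as usual [6], so that both supports lie in $[0,L]$ and
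$$\phi=\sum_{l=0}^Lh_l\phi_{1,l},\qquad \psi=\sum_{l=0}^Lg_l\phi_{1,l},\qquad h_0g_0\ne0.\tag{2.1}$$

With $\psi^0=\phi$ and $\psi^1=\psi$, the functions
$$\psi_\lambda(x)=\prod_{i=1}^d\psi^{\nu_i}_{j,k_i}(x_i),\qquad \lambda=(j,\nu,k),\quad \nu\in\{0,1\}^d\setminus\{0\},$$
form an orthonormal basis of $L^2(\mathbb R^d)$. Let $W_j$ be the closed span of level $j$, let $f_j$ be the component of $f$ in $W_j$, and let $\mathbf P_jf=\sum_{i<j}f_i$.

Unmarked norms are $L^2$ norms. Constants $C$ depend **only on the pair**, while $C_d$ may also depend on $d$. Throughout, $2\le p\le\infty$, $s=1-2/p$, and $q=2/(1+s)$ is the conjugate exponent.

We use the following standard facts [9, Chapters 2 and 3]. In one dimension,
$$\sum_k\phi(x-k)=1,\qquad C^{-1}\|f'\|^2\le\sum_{j\in\mathbb Z}4^j\|f_j\|^2\le C\|f'\|^2.\tag{2.2}$$
In dimension $d$, if $c$ is the array of level $j$ coefficients of $f$ and $1\le r\le\infty$, Schur's test gives
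$$\|f_j\|_r+4^{-j}\|\Delta f_j\|_r\le C^d2^{jd(1/2-1/r)}\|c\|_{\ell^r}\le C^{2d}\|f\|_r.\tag{2.3}$$

We also need two estimates that are uniform in $d$:
$$C^{-1}\|\nabla f\|^2\le\sum_j\|\nabla f_j\|^2\le C\|\nabla f\|^2,\qquad 2^j\|f_j\|\le C\|\nabla f_j\|.\tag{2.4}$$
For the first, treat each $\partial_i$ separately and decompose $f$ orthogonally by its level $l$ in the other $d-1$ variables. On the piece of level $l$, the map $f\mapsto f_j$ acts in $x_i$ alone. It is zero for $j<l$, the projection onto levels $\le l$ for $j=l$, and the projection onto level $j$ for $j>l$. So (2.2) applies. For the second, use (2.2) and $1-\prod_iP^{(i)}\le\sum_i(1-P^{(i)})$, where the $P^{(i)}$ are the one-dimensional factors of $\mathbf P_j$.

Let $z\in C_c^\infty(\mathbb R^d)$ be real, with coefficients $\beta_\lambda$. Let $I$ be a set of lost indices whose coarsest level is $J\ge0$. Let $X_I$ be the space of $H^1$ functions whose coefficients vanish outside $I$. The model is
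$$\min\{\|\nabla u\|^2:\ u\in z+X_I\}.$$
By (2.3) and (2.4), $X_I$ is a Hilbert space under $\|\nabla\cdot\|$ in which finite wavelet sums are dense. Hence there is a unique minimizer $u$, with coefficients $\alpha_\lambda$. The error $w=u-z$ is determined by
$$\langle\nabla w,\nabla v\rangle=\langle\Delta z,v\rangle\qquad(v\in X_I).\tag{2.5}$$
If finite sets increase to $I$, their errors converge to $w$ in $H^1$. By Fatou's lemma, it suffices to prove upper bounds for finite $I$.

A gap at level $j$, measured between known coefficients, has width at least $2a_j$. We put $\epsilon=2a_J$. This is at most the largest local size used in [4], so our upper bounds also hold with that quantity. We call $I$ *isolated* if it contains no two indices $(j,\nu,k)$ and $(j,\nu,k')$ with $\sum_i|k_i-k_i'|=1$. In that case $\epsilon$ is exactly the largest width of a gap along any coordinate axis.

## 3 Recovery bounds in $L^p$

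**Theorem 3.1** *For every regular pair and every $I$, if $ds\le2$ then*
$$\|u-z\|_p\le C_d\,\epsilon^2\|z\|_{H^3}.$$
*For $d\le2$ this includes $p=\infty$.*

**Proof** Let $I$ be finite and $0<\delta<1/2$. Put $\gamma_j=2^{\delta(j-J)}$, $x_j=2^j\gamma_j\|w_j\|$ and $v=\sum\gamma_j^2w_j$. Moving both derivatives to the coarser factor gives
$$|\langle\nabla w_j,\nabla w_k\rangle|\le C_d4^{\min(j,k)}\|w_j\|\|w_k\|.$$
Therefore
$$\Big|\langle\nabla w,\nabla v\rangle-\big\|\nabla\textstyle\sum\gamma_jw_j\big\|^2\Big|\le C_d\displaystyle\sum_{j,k}(2^{\delta|j-k|}-1)2^{-|j-k|}x_jx_k\le C_d\,\delta\sum x_j^2.$$
Fix $\delta$ small. Then (2.4) and (2.5) yield
$$\sum x_j^2\le C\langle\Delta z,v\rangle\le C\sum_{j\ge J}\gamma_j4^{-j}\,2^j\|(\Delta z)_j\|\,x_j\le C4^{-J}\|\nabla\Delta z\|\Big(\sum x_j^2\Big)^{1/2}.$$
By (2.3), $\|w_j\|_p\le C_d2^{jds/2}\|w_j\|\le C_d\gamma_j^{-1}x_j$. Summing over $j$ completes the proof. ∎

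To gain a factor $\log d$ in the range of $s$, we need two lemmas whose constants do not grow exponentially with $d$. For $\mu>0$, let $G_\mu=(1-\mu^{-2}\Delta)^{-1}$. This operator is convolution with a probability density.

**Lemma 3.2** *Let $f\in W_j$ and $g\in W_k$ be real or complex, with $j<k$, and let $\mu=M2^j$, $M>0$. Then*
$$|\langle\nabla f,\nabla g\rangle|\le C2^{j-k}\|\nabla f\|\|\nabla g\|,\tag{3.6}$$
$$|\langle\nabla f,\nabla g\rangle+\mu^2\langle G_\mu f,g\rangle|\le CM^{-1}\|\nabla f\|\|\nabla g\|.\tag{3.7}$$

**Proof** We first show that
$$\|[\Delta,\mathbf P_0]v\|\le C\|\nabla v\|\qquad(v\in H^2).\tag{3.8}$$
Let $P^{(i)}$ be the factors of $\mathbf P_0$, and put
$$B_i=(1-P^{(i)})\partial_i^2P^{(i)},\qquad \Pi_i=(1-P^{(i)})\prod_{l\ne i}P^{(l)}.$$
The $\Pi_i$ are mutually orthogonal projections. By (2.2) and the one-dimensional case of (2.3),
$$\|B_i\|\le C,\qquad \|B_iv\|+\|\Pi_iv\|\le C\|\partial_iv\|.$$
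We have $[\Delta,\mathbf P_0]=B-B^*$ with $B=\sum\Pi_iB_i$. Orthogonality gives $\|Bv\|\le C\|\nabla v\|$. Since operators in different variables commute,
$$\|B^*v\|^2=\sum_i\|B_i^*\Pi_iv\|^2+\sum_{i\ne l}\langle B_l\Pi_iv,B_i\Pi_lv\rangle\le C\|\nabla v\|^2+\sum_l\sum_{i\ne l}\|B_l\Pi_iv\|^2.$$
For fixed $l$, the functions $B_l\Pi_iv=(1-P^{(i)})\prod_{r\ne i,l}P^{(r)}B_lv$ are projections of $B_lv$ onto mutually orthogonal spaces. The inner sum is thus at most $\|B_lv\|^2$, and (3.8) follows.

Now put $\Gamma=[\Delta,\mathbf P_{j+1}]$ and $G=G_\mu$. The operator $\Gamma$ is skew-symmetric, and $\|\Gamma v\|\le C2^j\|\nabla v\|$ by scaling. Since $\mathbf P_{j+1}$ fixes $f$ and annihilates $g$, we have $\langle\nabla f,\nabla g\rangle=-\langle\Gamma f,g\rangle$. With (2.4) this gives (3.6).

Similarly, $\mu^2[G,\mathbf P_{j+1}]=G\Gamma G$ implies $\mu^2\langle Gf,g\rangle=\langle\Gamma Gf,Gg\rangle$. The expression in (3.7) therefore equals
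$$\langle(1-G)f,\Gamma Gg\rangle-\langle\Gamma f,(1-G)g\rangle.$$
It remains to use $\|(1-G)v\|\le\mu^{-1}\|\nabla v\|$ and $\|\nabla Gg\|\le\|\nabla g\|$. ∎

For a finite real sum $f=\sum c_\lambda\psi_\lambda\in W_j$ and $\zeta\in\mathbb C$, define
$$f^{[\zeta]}=\sum_{c_\lambda\ne0}c_\lambda\,|2^{j(1+d/2)}c_\lambda|^\zeta\,\psi_\lambda.$$
For real $t$, put $\Omega b=b|b|^{it}$, with $\Omega0=0$, and $\tau=d^{3/4}|t|$.

**Lemma 3.3** *For a compactly supported pair,*
$$\|2^jf^{[it]}-\Omega(2^jf)\|+\big|\,\|\nabla f^{[it]}\|-\|\nabla f\|\,\big|\le C\tau\|\nabla f\|.$$

**Proof** By scaling, assume $j=0$. We begin in one dimension. For a finite real array $y$ on $\{0,1\}\times\mathbb Z$, let $Ty=\sum y(\nu,k)\psi^\nu(\cdot-k)$. The map $T$ is an isometry.

Only indices with $n-L\le k\le n$ contribute on $[n,n+1)$. Over these indices, let $\mu_n$ be the maximum of $|y(\nu,k)|$, and let $\omega_n$ be the maximum of $|y(0,k)-y(0,n)|$ and $|y(1,k)|$. Bessel's inequality applied to $Ty(\cdot+1)-Ty$, together with (2.2), gives
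$$\sum\mu_n^2\le C\|y\|^2,\qquad\sum\omega_n^2\le C\|(Ty)'\|^2.$$

Fix $n$ with $\mu_n>0$, and write $\Omega b=\mu_n^{it}(b+r(b))$. Then $r(0)=0$ and $|r'(b)|\le|t|(1+|\log|b/\mu_n||)$. By Cauchy–Schwarz,
$$|r(b)-r(b')|\le C|t|(\mu_n|b-b'|)^{1/2}\qquad\text{for real }b,b'=O(\mu_n).$$
Since $\sum\phi(\cdot-k)=1$, each of
$$T(r(y))-r(y(0,n)),\qquad r(Ty)-r(y(0,n)),\qquad (T(r(y)))'$$
is bounded on $[n,n+1)$ by $C|t|(\mu_n\omega_n)^{1/2}$. Summing over $n$ gives
$$\|T\Omega y-\Omega Ty\|^2+\big(\|(T\Omega y)'\|-\|(Ty)'\|\big)^2\le Ct^2\|y\|\|(Ty)'\|.\tag{3.9}$$

In dimension $d$, write $f=T_d\cdots T_1y$, where $T_i$ acts in the $i$th variable. Put $Z_i=T_d\cdots T_{i+1}\Omega T_i\cdots T_1y$, so that $Z_0=f^{[it]}$ and $Z_d=\Omega f$. Apply (3.9) in the $i$th variable, and sum or integrate over the others. Since each $T_l$ is an isometry,
$$\|Z_{i-1}-Z_i\|+\big|\|\partial_if^{[it]}\|-\|\partial_if\|\big|\le C|t|(\|f\|\|\partial_if\|)^{1/2}.$$
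Now sum over $i$, using $\sum\|\partial_if\|^{1/2}\le d^{3/4}\|\nabla f\|^{1/2}$ and $\|f\|\le C\|\nabla f\|$. ∎

**Theorem 3.4** *For every compactly supported pair there is $c_0>0$ such that, for all $d\ge2$ and all $I$,*
$$\|u-z\|_p\le C_d\,\epsilon^2\|\Delta z\|_p\qquad\text{whenever }ds\le c_0\log d.$$

**Proof** Let $I$ be finite and $c_0\le1$, so that $s<1/2$. Since $b\mapsto b|b|^{-s}$ is a bijection of $\mathbb R$, there is a real $f\in X_I$ with $w=\sum f_j^{[-s]}$. We shall test (2.5) with $v=\sum f_j^{[s]}$.

Put $E_j=\|\nabla f_j\|^2$ and $Y_j=2^j\|f_j\|\le CE_j^{1/2}$. If $\sigma=\operatorname{Re}\zeta\in[-1/2,1/2]$ and $r=2/(1+\sigma)$, then (2.3) gives
$$2^j\|f_j^{[\zeta]}\|_r+2^{-j}\|\Delta f_j^{[\zeta]}\|_r\le C^dY_j^{1+\sigma}.\tag{3.10}$$

Fix $j,k$, and put $n=|j-k|$ and $E=E_j+E_k$. Consider the entire function
$$\Psi(\zeta)=\int\nabla f_j^{[-\zeta]}\cdot\nabla f_k^{[\zeta]}\,dx-\langle\nabla f_j,\nabla f_k\rangle,$$
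which vanishes at $0$. Move both derivatives to the coarser factor, and use Hölder's inequality and (3.10). This gives
$$|\Psi(\zeta)|\le C^d2^{-n}E\qquad(0\le\operatorname{Re}\zeta\le1/2).\tag{3.11}$$
On the imaginary axis, $f_j^{[-it]}$ is the conjugate of $f_j^{[it]}$. Lemma 3.3 and (3.6) therefore give
$$|\Psi(it)|\le C2^{-n}(1+\tau)^2E.\tag{3.12}$$

We claim also that
$$|\Psi(it)|\le C\tau^{1/3}E\qquad(0<\tau\le1).\tag{3.13}$$
For $n=0$ this follows from Lemma 3.3. For $n\ge1$, apply (3.7) to both terms of $\Psi(it)$, with $G=G_\mu$ and $\mu=M2^{\min(j,k)}$. Then apply Lemma 3.3. Writing $F_j=2^jf_j$, we obtain
$$|\Psi(it)|\le C(M^{-1}+M^2\tau)E+M^2\big|\langle G\Omega F_k,\Omega F_j\rangle-\langle GF_k,F_j\rangle\big|.$$
For real $a,b$ we have $|\Omega a\,\overline{\Omega b}-ab|\le|t|(a^2+b^2)$, because $|ab\log|a/b||\le a^2+b^2$. The kernel of $G$ is a probability density, so the last term is at most $CM^2|t|E$. The choice $M=\tau^{-1/3}$ proves (3.13).

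Take the geometric mean of (3.12) and (3.13) when $\tau\le1$, and use (3.12) otherwise. For all $t$ we get
$$|\Psi(it)|\le C\tau^{1/6}(1+\tau)^22^{-n/2}E.$$
Apply the three lines theorem on $0\le\operatorname{Re}\zeta\le1/2$ to the bounded analytic function
$$\frac{\Psi(\zeta)^6}{d^{3/4}\zeta\,(1+d^{3/4}\zeta)^{12}},$$
using (3.11) on the right edge. The result is
$$|\Psi(s)|\le C^{1+ds}(d^{3/4}s)^{1/6}(1+d^{3/4}s)^2\,2^{-n/2}E.$$
By hypothesis, $d^{3/4}s\le Cc_0d^{-1/5}$ and $C^{ds}\le d^{c_0\log C}$. For small $c_0$ it follows that $|\Psi(s)|\le Cc_0^{1/6}2^{-n/2}E$, uniformly in $d$.

Sum over $j,k$ and put $Y^2=\sum Y_j^2$. After decreasing $c_0$, (2.4) gives
$$\langle\nabla w,\nabla v\rangle\ge\|\nabla f\|^2-Cc_0^{1/6}\sum E_j\ge C^{-1}Y^2.$$
By (3.10), $\|v\|_q\le C_d2^{-J}Y^{1+s}$ and $\|w\|_p\le C_d2^{-J}Y^{1-s}$. The first bound and (2.5) yield $Y^{1-s}\le C_d2^{-J}\|\Delta z\|_p$. The second then proves the theorem. ∎

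## 4 Two examples

We say that a property holds for *generic* $z$ if it holds for all $z$ outside a closed hyperplane of $C_c^\infty(\mathbb R^d)$. Both examples use the following duality argument.

**Lemma 4.1** *Let $N=2^n$ and $I=\bigcup_{m\ge0}I_m$, with $I_m$ on level $J+mn$. Suppose that, for some $r$, the spaces $X_{I_m}$ and $X_{I_{m'}}$ are orthogonal for the Dirichlet form whenever $|m-m'|>r$. Suppose that $V_m\in X_{I_m}$ satisfy $V_0\ne0$, $\|V_m\|_q=O(N^{-\gamma m})$ with $\gamma>0$, and*
$$\sum_m\langle\nabla V_m,\nabla\psi_\lambda\rangle=0\qquad(\lambda\in I).\tag{4.14}$$
*Then for generic $z$,*
$$\limsup_{m\to\infty}N^{(2-\gamma)m}\|w_{J+mn}\|_p>0.$$

**Proof** The sum $V=\sum V_m$ converges in $L^q$. It is nonzero, since its level $J$ coefficients are those of $V_0$. A nonzero $L^q$ function is not harmonic, so $\langle\Delta z,V\rangle\ne0$ for generic $z$.

Put $V^M=\sum_{m\le M}V_m$. By (2.5),
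$$\langle\Delta z,V^M\rangle=\sum_{m'}\langle\nabla w_{J+m'n},\nabla V^M\rangle.$$
The terms with $m'\le M-r$ vanish by (4.14), and those with $m'>M+r$ by orthogonality. There remain boundedly many terms $-\langle w_{J+m'n},\Delta V_m\rangle$, with $m,m'$ within $2r$ of $M$. By (2.3), each is $O(N^{(2-\gamma)m'}\|w_{J+m'n}\|_p)$. If the upper limit were zero, letting $M\to\infty$ would give $\langle\Delta z,V\rangle=0$. ∎

The hypotheses are invariant under dyadic dilation, so we construct both examples with $J=0$.

The first example rests on a simple observation. Alternating the signs of the scaling coefficients of a slowly varying function preserves its $L^2$ norm, but reduces its $L^1$ norm by a fixed factor. A checkerboard introduces this alternation in $d-1$ variables at once. The gain is exponential in $d$, while the cost of solving (4.14) is only linear.

**Theorem 4.2** *For every compactly supported pair there is $C_0$ with the following property. If $d\ge2$, $ds\ge C_0\log d$ and $J\ge0$, there is an isolated set $I$ with coarsest level $J$ such that $u\notin L^p(\mathbb R^d)$ for generic $z$. In particular, for all sufficiently large $d$, the minimizer can be unbounded with $\epsilon$ arbitrarily small.*

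**Proof** *Step 1: one-dimensional estimates.* The continuous function $F=\sum_k(-1)^k\phi(\cdot-k)$ satisfies $F(x+1)=-F(x)$, so it has a zero. Orthonormality gives $\int_0^1F^2=1$. Hence
$$\vartheta:=\int_0^1|F|<1.$$

For $v\in\ell^1(\mathbb Z)$, put $f=\sum v(k)\phi(\cdot-k)$ and $\|v\|_*=\|f\|_1$. This norm is shift invariant and equivalent to the $\ell^1$ norm, and $\|f'\|_1\le C\|v\|_*$. For $N=2^n$, define
$$(S_1v)(k)=\langle f,\phi_{n,k}\rangle,\qquad (U_1v)(k)=(-1)^kv(k).$$
Let $\mathsf l$ and $\mathsf h$ be the convolutions with the centered filters $\frac14(1,2,1)$ and $\frac14(-1,2,-1)$. They are contractions for $\|\cdot\|_*$, with $\mathsf l+\mathsf h=1$ and $\mathsf lU_1=U_1\mathsf h$.

We have $\|S_1v\|_*=N^{1/2}\|v\|_*$. Since $\int\phi=1$, for $x\in[k-1,k+L+1]$,
$$|N^{1/2}(S_1v)(k)-f(x/N)|\le C\int_{|t-x/N|\le(L+1)/N}|f'(t)|\,dt.$$
The integral of the right side over $x\in\mathbb R$ is at most $C\|v\|_*$. Consequently
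$$N^{1/2}\sum_k|(S_1v)(k+1)-(S_1v)(k)|\le C\|v\|_*\tag{4.15}$$
and
$$N^{1/2}\|U_1S_1v\|_*\le\int|f(x/N)F(x)|\,dx+C\|v\|_*\le(N\vartheta+C)\|v\|_*.$$
The last inequality follows by comparing $|f(x/N)|$ with its mean on each unit interval. With $\eta=C/N$, we obtain the following bounds.

| Operator | $S_1,\ \mathsf lS_1$ | $U_1S_1,\ \mathsf hU_1S_1$ | $\mathsf hS_1,\ \mathsf lU_1S_1$ |
|---|---|---|---|
| Norm divided by $N^{1/2}$ | $\le1$ | $\le\vartheta+\eta$ | $\le\eta$ |

Since $N$ is even, $K_1=S_1^*U_1S_1$ is a convolution. Its kernel at $l$ is $\sum_k(-1)^kc(k)c(k-Nl)$, where $c=S_1\delta_0$, and it vanishes for $|l|>2L$. Both the maximum and, by (4.15), the total variation of $c$ are at most $CN^{-1/2}$. Each alternating sum is therefore $O(1/N)$. Enlarging the constant in $\eta$, we may assume that the kernel of $K_1$ has $\ell^1$ norm at most $\eta$.

Now fix $n$, depending only on the pair, so that
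$$N\ge2L,\qquad \rho:=\max(2\sqrt\eta,\ \vartheta+2\eta)<1.$$

*Step 2: a chain in which only neighbors interact.* We claim that some $k_*<0$ satisfies
$$b:=N^{-1}\langle\psi',\psi_{n,k_*}'\rangle\ne0.$$
Put $t_{j,k}=\langle\phi',\phi_{j,k}'\rangle$. The finitely supported sequence $t_{0,k}$ is even, has sum zero, and has $t_{0,0}>0$. Its first nonzero index $k_0$ is thus negative. By (2.1), for $j\ge0$ the function $\phi$ is $h_0^j\phi_{j,0}$ plus a combination of the $\phi_{j,l}$ with $l>0$. So $k_0$ is also the first nonzero index of $t_{j,\cdot}$. Pairing the derivative of
$$\phi_{n+1,2k_0}=\sum_{k\le k_0}\big(h_{2k_0-2k}\phi_{n,k}+g_{2k_0-2k}\psi_{n,k}\big)$$
with $\phi'$ gives
$$0=h_0t_{n,k_0}+\sum_{k\le k_0}g_{2k_0-2k}\langle\phi',\psi_{n,k}'\rangle.$$
Hence $\langle\phi',\psi_{n,k_*}'\rangle\ne0$ for some $k_*<0$. The support of $\psi_{n,k_*}$ lies in $(-\infty,1/2]$, where $\psi=(g_0/h_0)\phi$. This proves the claim.

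Let $\theta_0=\psi$ and $\theta_{m+1}(x)=N^{1/2}\theta_m(Nx-k_*)$. Then $\theta_m$ is the wavelet of level $mn$ and position $k_*(N^m-1)/(N-1)$. For $m\ge2$ its support lies in $(-\infty,0)$. By self-similarity, $\theta_m$ and $\theta_{m'}$ have disjoint supports whenever $|m-m'|\ge2$.

*Step 3: the lost set and the homogeneous equation.* Write $x=(x_1,x')$ and $D=d-1$. Let $\Phi_{j,k}(x')$ be the tensor product scaling functions on $\mathbb R^D$. Let $I_m$ index the wavelets
$$\theta_m(x_1)\Phi_{mn,k}(x'),\qquad k\in\mathbb Z^D,\quad k_1+\dots+k_D\text{ even}.$$
The set $I=\bigcup I_m$ is isolated, and the orthogonality hypothesis of Lemma 4.1 holds with $r=1$.

Let $S,U,K$ be the $D$th tensor powers of $S_1,U_1,K_1$. Then $Q=(1+U)/2$ is restriction to the checkerboard, and $S^*QS=(1+K)/2$. We look for
$$V_m=N^{-m}\theta_m(x_1)\sum_kv_m(k)\Phi_{mn,k}(x'),\qquad Qv_m=v_m.$$
The $\theta_m$ are orthonormal, so derivatives in $x'$ do not couple different levels. With $v_{-1}=0$, equation (4.14) becomes
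$$Av_m+bQSv_{m-1}+bQS^*v_{m+1}=0\qquad(m\ge0).\tag{4.16}$$
Here $A$ is convolution with the restriction to the checkerboard of
$$k\mapsto\|\psi'\|^2\delta_0(k)+\langle\nabla\Phi_{0,0},\nabla\Phi_{0,k}\rangle.$$
By orthonormality this kernel is supported on the coordinate axes, and its $\ell^1$ norm is at most $CD$.

For $E\subset\{1,\dots,D\}$, let $c_E$ be $1$, $1/2$ or $0$ according as $|E|$ is greater than, equal to or less than $D/2$. Define
$$\chi=\sum_Ec_E\prod_{i\in E}\mathsf h_i\prod_{i\notin E}\mathsf l_i,$$
where the subscript is the variable in which a filter acts. The symbol of $\chi$ lies in $[0,1]$. Since $c_E+c_{E^c}=1$, we have $\chi+U\chi U=1$. Thus $2Q\chi g=g$ whenever $Qg=g$.

Set $v_0=\delta_0$, and define recursively
$$y_{m+1}=-4(1+K)^{-1}\chi\big(b^{-1}Av_m+QSv_{m-1}\big),\qquad v_{m+1}=QSy_{m+1}.\tag{4.17}$$
The inverse is a convolution whose kernel has $\ell^1$ norm at most $2$. Since
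$$QS^*v_{m+1}=\tfrac12Q(1+K)y_{m+1}=-\big(b^{-1}Av_m+QSv_{m-1}\big),$$
these sequences solve (4.16).

*Step 4: decay.* The operators $S,Q,\chi$ are contractions on $\ell^2$. So (4.17) gives
$$\|V_m\|_2\le\|v_m\|_{\ell^2}\le(CD)^m.$$

On $\mathbb Z^D$ put $\|v\|_*=\|\sum v(k)\Phi_{0,k}\|_1$. By Fubini's theorem, the bounds in the table hold in each variable. For this norm, therefore, $\|QS\|\le N^{D/2}$ and
$$N^{-D/2}\|\chi QS\|\le\frac12\sum_{|E|\ge D/2}\eta^{|E|}+\frac12\sum_E(\vartheta+\eta)^{|E|}\eta^{D-|E|}\le\rho^D.$$
Convolutions commute, and their norms are bounded by the $\ell^1$ norms of their kernels. For $m\ge2$, substitute $v_m=QSy_m$ and $v_{m-1}=QSy_{m-1}$ in (4.17). The numbers $\omega_m=N^{-mD/2}\|y_m\|_*$ then satisfy
$$\omega_{m+1}\le CD\rho^D(\omega_m+\omega_{m-1}).$$
By induction, with a larger $C$, we get $\|V_m\|_1\le C_d\,\omega_m\le C_d(CD\rho^{D/2})^m$ for $m\ge1$. Hölder's inequality now gives
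$$\|V_m\|_q\le\|V_m\|_1^s\|V_m\|_2^{1-s}\le C_d(CD\rho^{sD/2})^m.$$

If $ds\ge C_0\log d$ with $C_0$ large, this is $O(N^{-3m})$. Lemma 4.1 with $\gamma=3$ shows that $\sup_j\|w_j\|_p=\infty$ for generic $z$. By (2.3), $w\notin L^p$, and hence $u\notin L^p$. ∎

In the second example the dimension is prescribed and the wavelet is chosen.

**Theorem 4.3** *Let $d\ge1$ and $0<\delta<1$. There are a regular pair with $\hat\phi,\hat\psi\in C_c^\infty$, all moments of $\psi$ vanishing, and an integer $n\ge1$ with the following property. For every $J\ge0$ there is a set $I=\{\lambda_m\}_{m\ge0}$, with $\lambda_m$ on level $J+mn$, such that for generic $z$*
$$\limsup_{m\to\infty}a_{J+mn}^{-1-\delta}\,|\alpha_{\lambda_m}-\beta_{\lambda_m}|>0.$$
*For these $z$, we have $u\notin L^p$ whenever $ds>2+2\delta$. In particular, $u$ is unbounded if $d\ge3$ and $\delta<1/2$.*

**Proof** Fix an even $n_0$ with $2^{\delta n_0}\ge12d\,2^d$, and put $N_0=2^{n_0}$. We first construct a pair satisfying
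$$\langle\phi,\phi_{n_0,0}\rangle\ge\tfrac12,\qquad N_0^{-1}\langle\psi',\psi_{n_0,0}'\rangle\ge\tfrac12\|\psi'\|^2,\qquad\|\phi'\|\le\|\psi'\|.\tag{4.18}$$

*Step 1: a class of filters.* Let $H=\cos\theta$, where $\theta:\mathbb R/2\pi\mathbb Z\to[0,\pi/2]$ is smooth and even, and $\theta(\xi+\pi)=\pi/2-\theta(\xi)$. Put
$$\hat\phi(\xi)=\prod_{i\ge1}H(2^{-i}\xi),\qquad\hat\psi(2\xi)=e^{-i\xi}H(\xi+\pi)\hat\phi(\xi).$$
Suppose that, for some $0<\sigma<1$ and some integer $T$,
$$H=1\text{ on }[-\sigma,\sigma],\qquad\prod_{i=0}^{T-1}H(2^i\xi)=0\ \text{ if }\operatorname{dist}(\xi,2\pi\mathbb Z)\ge\sigma.\tag{4.19}$$

The truncated products $\mathbf 1_{[-2^k\pi,2^k\pi]}\prod_{i=1}^kH(2^{-i}\xi)$ are Fourier transforms of functions with orthonormal integer translates. This follows by induction from $H(\xi)^2+H(\xi+\pi)^2=1$. For $k\ge T$ they vanish when $|\xi|\ge2^T\sigma$. Indeed, if also $|\xi|\le2^k\pi$, then some $i\in[T,k]$ has $2^{-i}|\xi|\in[\sigma,\pi]$, and (4.19) applies.

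Thus $\hat\phi\in C_c^\infty$, and the truncated products converge to it in $L^2$. The translates of $\phi$ are therefore orthonormal, and the standard multiresolution construction [6, Chapter 5] gives a regular pair. Also, $\hat\psi$ vanishes near $0$.

*Step 2: a filter that is mostly constant.* Take an angle $\theta_*$ as above that vanishes on $[-2\pi/5,2\pi/5]$. Its filter vanishes on $Z=[3\pi/5,7\pi/5]$. For $\sigma\le1/(2N_0)$, let $O\subset Z$ be the closed $\sigma$-neighborhood of $\{\pi,\pm2\pi/3\}$ on the circle. Let
$$Y=\{\xi:\ 2^i\xi\notin\operatorname{int}O\text{ for }1\le i\le T_0\}.$$
The doubling map is ergodic, so the measure of $Y$ tends to zero as $T_0\to\infty$.

Fix $\sigma$ small and then $T_0$ large. There is a smooth, even, $\pi$-periodic cutoff $0\le\kappa\le1$ that equals $1$ on $Y\cup O\cup(O+\pi)$ and whose support has normalized measure at most $1/(2n_0)$. Let $H_0$ have angle $\pi/4+\kappa(\theta_*-\pi/4)$.

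A point at distance at least $\sigma$ from $0$ reaches $Z$ after boundedly many doublings. It then lies in $Y\cap Z$, or reaches $O$ within $T_0$ further steps. Since $H_0$ vanishes on both sets, it satisfies (4.19). Let $\phi_0$ be its scaling function, and put $C_*=\int\xi^2\hat\phi_0^2\,d\xi$.

*Step 3: concentrating the energy.* Let $t(\xi)$ be the distance from $\xi$ to $\pm2\pi/3+2\pi\mathbb Z$. Define the periodic sets
$$O'=\{t\le\sigma\},\qquad A_i=\{2^{-i-1}\sigma<t\le2^{-i}\sigma\}\quad(i\ge0).$$
For $i\ge1$, the preimage of $A_{i-1}$ under doubling is $A_i\cup(A_i+\pi)$. Take integers $R\ge2$ and $K\ge R+2$. On $O'$, choose the angle to be a smooth function of $t$, monotone on each $A_i$, such that
$$H=\begin{cases}0&\text{on }A_0\text{ and where }t\le2^{-K-2}\sigma,\\ 8^{-1/2}&\text{on }\Sigma:=A_2\cup\dots\cup A_R,\\ 1&\text{on }A_{R+2}\cup\dots\cup A_K.\end{cases}$$
Define the angle on $O'+\pi$ by the symmetry in Step 1, and keep $H=H_0$ elsewhere.

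Outside $O'$ we have $0\le H\le H_0$, because $H_0=1$ on $O'+\pi$. An orbit that enters $O'$ meets a zero of $H$ within $K+2$ steps. So $H$ satisfies (4.19). Moreover, $H\ge0$, and $H=2^{-1/2}$ outside the support of $\kappa$. Doubling preserves measure, so
$$\langle\phi,\phi_{n_0,0}\rangle=\frac{N_0^{1/2}}{2\pi}\int_0^{2\pi}\prod_{i=0}^{n_0-1}H(2^i\xi)\,d\xi\ge\frac12.$$

Put $f=\xi\hat\phi$ and $\mathcal E_i=\int_{A_i}f^2$. An orbit can leave $O'$ only from $A_0$, where $H=0$. Hence $0\le\hat\phi\le\hat\phi_0$ outside $O'$, and the integral of $f^2$ there is at most $C_*$. The refinement equation gives
$$\mathcal E_{i-1}=8\int_{A_i}H^2f^2+r_i,\qquad r_i\ge0,\qquad\sum_{i\ge1}r_i\le8C_*,$$
where $r_i$ is the contribution of $A_i+\pi$. From the values of $H$ we read off
$$\sum_{i>K}\mathcal E_i\le8C_*,\qquad\sum_{R<i\le K}\mathcal E_i\le2\mathcal E_R,\qquad\mathcal E_R\le\mathcal E_i\le\mathcal E_R+8C_*\quad(1\le i\le R),$$
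and also $\mathcal E_0\le\mathcal E_R+8C_*$ and $\mathcal E_R\ge8^{K-R-1}\mathcal E_K$.

Since $\sum_l\hat\phi(\xi+2\pi l)^2=1$ and $|\xi|\ge1$ on $A_K$, we have $\mathcal E_K\ge2^{-K}\sigma$. So we can choose $K=K(R)$ with $\mathcal E_R\ge25C_*$. Then
$$\int_{\mathbb R\setminus\Sigma}f^2\le4\mathcal E_R+25C_*\le\frac5{R-1}\|f\|^2.$$

Let $\mathcal Ug(\xi)=2^{-1/2}g(\xi/2)$, a unitary operator. We have
$$f=\mathcal U(\sqrt8\,Hf),\qquad\xi\hat\psi=\mathcal U\big(\sqrt8\,e^{-i\xi}H(\xi+\pi)f\big).$$
Put $g=e^{-i\xi}f$. As $R\to\infty$, the concentration on $\Sigma$ gives, in $L^2$,
$$\mathcal Uf=f+o(\|f\|),\qquad\xi\hat\psi=\sqrt7\,\mathcal Ug+o(\|f\|).$$
Since $n_0$ is even, $N_0\equiv1\pmod3$, and so $|e^{-iN_0\xi}-e^{-i\xi}|\le N_0\sigma\le1/2$ on $\Sigma$. Also $e^{-i\xi}\mathcal U^{n_0}f=\mathcal U^{n_0}(e^{-iN_0\xi}f)$. It follows that $\|\mathcal U^{n_0}g-g\|\le(1/2+o(1))\|g\|$. By Plancherel's theorem,
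$$\|\psi'\|^2=(7+o(1))\|\phi'\|^2,\qquad N_0^{-1}\langle\psi',\psi_{n_0,0}'\rangle\ge(7/8-o(1))\|\psi'\|^2.$$
For large $R$, (4.18) holds.

*Step 4: the homogeneous solution.* Put
$$\Psi_j=2^{-j}\psi_{j,0}(x_1)\prod_{i\ge2}\phi_{j,0}(x_i),\qquad c_k=\frac{\langle\nabla\Psi_j,\nabla\Psi_{j+k}\rangle}{\|\nabla\Psi_0\|^2}.$$
The numbers $c_k$ do not depend on $j$ and satisfy $|c_k|\le1$. They vanish for large $k$, because $\hat\psi$ is supported in an annulus. By (4.18), $c_{n_0}\ge2^{-d}/d$.

Let $n\ge1$ maximize $2^{\delta n}|c_n|$, and call the maximum $M$. Then $M\ge12$. Put $N=2^n$, $t_k=c_{kn}$ and $\Lambda=4/|t_1|=4N^\delta/M$. We have
$$4\le\Lambda\le N^\delta,\qquad|t_k|\Lambda^k\le M(4/M)^k\quad(k\ge1).$$
Let $\lambda_m$ be the index of the wavelet proportional to $\Psi_{mn}$. For $V_m=v_m\Psi_{mn}$, equation (4.14) reads
$$v_{m+1}=-t_1^{-1}\Big(\sum_{k=0}^mt_kv_{m-k}+\sum_{k\ge2}t_kv_{m+k}\Big)\qquad(m\ge0).$$
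Consider sequences with $v_0=1$ and finite norm $\sup_m\Lambda^{-m}|v_m|$. On these the right side defines a map with Lipschitz constant at most
$$\frac14\Big(\frac43+\frac{16}{M-4}\Big)\le\frac56.$$
Its fixed point satisfies $\|V_m\|_2=O(N^{(\delta-1)m})$. Lemma 4.1, applied in $L^2$ with $\gamma=1-\delta$, gives the lower bound on the coefficients.

Finally, if $w\in L^p$, then (2.3) gives $|\alpha_{\lambda_m}-\beta_{\lambda_m}|=O(a_{J+mn}^{ds/2})$. This is impossible when $ds>2+2\delta$. ∎

We remark that both examples also affect finite losses. If $u\notin L^p$, Fatou's lemma shows that the $L^p$ errors tend to infinity along any finite sets increasing to $I$, although the signal is fixed and the local sizes stay at most $\epsilon$. The singularity is created by the minimization. Setting the lost coefficients to zero gives a uniform error of at most $C_d\epsilon^2\|z\|_{C^2}$, because a regular wavelet is orthogonal to affine functions.

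**Conclusion and future work:** For smooth signals and lost detail coefficients, small local size guarantees a small pointwise error in dimensions one and two. The guarantee fails for some regular wavelet in dimension three, and for each compactly supported $C^2$ wavelet in all sufficiently high dimensions. For the latter, the quadratic $L^p$ bound breaks down when $p-2$ is of order $\log d/d$. We have not determined the best constants in this threshold, or the first dimension in which a given Daubechies wavelet has an unbounded minimizer. Biorthogonal bases, including those of JPEG2000, also remain to be treated.
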